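# Computable bounds for Markov chains with several small sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computable convergence bounds for a Markov chain usually start from a drift inequality towards one small set. When the chain has several modes, the constants then have to absorb the time needed to pass between them. We assume instead that

$$PV\le\lambda V+b\mathbb 1_C,$$

where $\lambda<1$, $V\ge1$ is bounded on $C$, and $C$ is the disjoint union of $N$ sets $C_i$, on each of which $P(x,\cdot)\ge\delta\nu_i$ for a probability $\nu_i$ concentrated on $C_i$. Nothing is assumed about reversibility or about passage between the $C_i$. We prove that

$$\sum_{n\ge1}\|P^n(x,\cdot)-P^{n-1}(x,\cdot)\|_V\le K_0\,N\,V(x),$$

where $K_0$ depends only on $\delta,\lambda,b$ and $\sup_CV$. The order $N$ is best possible. The proof rests on a bound for the variation of Markov renewal sequences which has the optimal order in all of its parameters.

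There are two main consequences, with constants of the same kind. If the invariant probability is unique, Poisson's equation determines the convergence time to within a factor of order $N$. And if changes of mode are rare, the chain is approximated, after a local transient and uniformly in time, by an explicit chain on $N$ states, however widely the different passage times vary.

KEYWORDS: drift conditions, small sets, renewal variation, Markov renewal theory, geometric ergodicity, non-reversible chains, metastability

## 1 Bounds for Chains with Several Small Sets

Let $P$ be a Markov kernel on a measurable space $\mathsf X$. For a function $V:\mathsf X\to[1,\infty)$, a signed measure $m$ and a kernel $M$ we write, as in [14],

$$\|m\|_V=\sup_{|f|\le V}|m(f)|,\qquad |||M|||_V=\sup_x\frac{\|M(x,\cdot)\|_V}{V(x)},$$

and we drop the subscript when $V=1$.

Meyn and Tweedie [15] showed how to compute a geometric rate of convergence from drift towards one small set. Their method bounds the resolvent on the unit circle. The difficult quantity in it is the *renewal variation*

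$$\operatorname{Var}(u)=\sum_n|u(n)-u(n-1)|,\qquad u(n)=P^n(\alpha,\alpha),$$

of an atom $\alpha$. By coupling and Kac's theorem they bounded this by a multiple of $\delta^{-3}\pi(\alpha)^{-2}$, where $\pi$ is the invariant probability and $P(\alpha,\alpha)\ge\delta$.

For a chain with several modes, a set containing all of them is small only with a tiny constant, and the drift towards any one of them is very slow. We therefore allow each mode its own small set. We assume that there are disjoint sets $C_1,\dots,C_N$ with union $C$, and probability measures $\nu_i$, such that

$$P(x,\cdot)\ge\delta\nu_i(\cdot)\quad(x\in C_i),\qquad\nu_i(C_i)=1,\tag{1}$$

$$PV\le\lambda V+b\mathbb 1_C,\qquad V\le\mathrm v\ \text{ on }C,\tag{2}$$

where $\delta>0$, $0\le\lambda<1$ and $b,\mathrm v<\infty$. For $N=1$ these are the hypotheses of Theorem 2.3 of [15]. We call $\delta,\lambda,b,\mathrm v$ the *local constants*.

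Our goal is to bound the variation of the whole law $P^n(x,\cdot)$ using only $N$ and the local constants. This cannot be done by applying the bound of [15] in each mode, since $\pi(C_i)$ may be arbitrarily small. Nor does it follow from a rate of convergence, since (1) and (2) imply no rate.

We know of no earlier bound of this kind without reversibility, but four lines of work are related.

Firstly, the one-set theory has been developed by coupling [21], by renewal theory [2] and by contraction arguments [9], and its limitations are studied in [20]. The splitting of $P$ that we use is Nummelin's [16]. Hervé and Ledoux [10] use minorizing kernels of finite rank to bound essential spectral radii.

Secondly, for lazy reversible finite chains the mixing time has the order of the hitting time of large sets [1, 18, 19]. Without reversibility this fails because the law may rotate; see [6] for examples and for the behaviour of time averages. Dmitriev and Dynkin [7] showed that the number of states limits the rotation of each eigenvalue, and Jerison [12] bounded mixing times by the number of states and the absolute spectral gap. Our bound limits the motion of the law itself. In operator theory it is an $\ell^1$ maximal regularity estimate, in the sense of [13].

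Thirdly, the reduction of a multimodal chain to a finite one is the subject of metastability theory [3, 5, 11]. The result closest to ours is that of Berglund [4], who obtains an $N$-state approximation, uniform in time, in a small-noise regime. Theorem 2.4 below needs only (1) and (2).

Finally, O'Cinneide [17] proved that the invariant probability of a finite chain is insensitive to small relative errors in the transition probabilities. We obtain a counterpart for the law at every time.

The next section states the results. Sections 3–6 prove the renewal bound, and Sections 7 and 8 apply it to general chains. We close with two examples, the first of which shows that the renewal bound is sharp.

## 2 Computable Bounds

We begin with $N$ atoms. Let $(Y_k,T_k)$ be a Markov renewal process with types $1,\dots,N$ and integer times $0=T_0<T_1<\cdots$. Put

$$F_{ij}(n)=\mathsf P_i(Y_1=j,\,T_1=n),\qquad U_{ij}(n)=\sum_{k\ge0}\mathsf P_i(Y_k=j,\,T_k=n),$$

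$$\operatorname{Var}(U)=\max_i\sum_j\sum_{n\ge0}|U_{ij}(n)-U_{ij}(n-1)|,$$

with $U(n)=0$ for $n<0$. The main result is the following.

**Theorem 2.1** *There is an absolute constant $K\ge1$ such that, if $F_{ii}(1)\ge\delta>0$ and $\mathsf E_i[T_1]\le\mu<\infty$ for every $i$, then*

$$\operatorname{Var}(U)\le K\,\frac{N\mu}{\delta}.\tag{3}$$

*For every $0<\delta\le1/2$ and all positive integers $N,\mu$ with $N\mu\ge2$, some such process has $\operatorname{Var}(U)\ge N\mu/(15\delta)$.*

For $N=1$ this replaces the order $\mu^2\delta^{-3}$ of [15] by the correct order $\mu/\delta$. The main content is the factor $N$. The types may communicate on as many as $N-1$ unrelated time scales, and none of these scales enters the bound.

For general chains, put

$$\gamma=\frac{1+b/\delta}{1-\lambda},\qquad\Lambda=2\gamma+\frac{KN\gamma^2\mathrm v^2}{\delta}.$$

**Theorem 2.2** *Suppose that (1) and (2) hold. Then for all $x$ and $n$,*

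$$\sum_{k\ge1}\|P^k(x,\cdot)-P^{k-1}(x,\cdot)\|_V\le\Lambda V(x),\qquad|||P^n-P^{n+1}|||_V\le\frac{\gamma\Lambda}{n+1}.\tag{4}$$

Suppose now that there is a unique invariant probability $\pi$, and put $\Pi(x,\cdot)=\pi$. Define the convergence time

$$t_V=\min\{n\ge1:|||P^n-\Pi|||_V\le1/2\}.$$

Let $\Gamma$ be the infimum of the constants $\Gamma'\ge1$ such that, whenever $|f|\le V$, Poisson's equation $\hat f-P\hat f=f-\pi(f)$ has a solution with $|\hat f|\le\Gamma'V$. Thus $\Gamma$ involves the resolvent only at the point $z=1$.

**Theorem 2.3** *Suppose that (1) and (2) hold.*

(i) *If the invariant probability is unique, then*

$$\frac{\Gamma}{4\gamma}\le t_V\le2\gamma\Lambda\Gamma,\qquad|||P^n-\Pi|||_V\le4\gamma\,2^{-n/t_V}.\tag{5}$$

(ii) *Let $\tau$ be the first time $n\ge1$ at which the chain is in $C_1$. If $\mathsf E_x[\tau]\le H$ for all $x\in C$, then the invariant probability is unique and $\Gamma\le6\gamma^2\mathrm vH$.*

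A bound on the rate with a higher power of $N$ can be extracted from the one-set method by regenerating only in the most probable $C_i$. The first power, as in (5), is best possible (Section 9).

When changes of mode are rare, we can find the whole curve of convergence. Write

$$S(x,i)=\delta\mathbb 1_{C_i}(x),\qquad Q=P-S\nu,\qquad G=\sum_{n\ge0}Q^n,$$

where $\nu$ is the kernel with rows $\nu_i$. The regenerations of the split chain form a Markov renewal process with $F(n)=\nu Q^{n-1}S$. Put

$$A=\sum_nF(n),\qquad\mu_i=\mathsf E_i[T_1],\qquad\varepsilon=\max_i\mathsf E_i[T_1;\,Y_1\ne i].$$

The *reduced chain* is the $N\times N$ stochastic matrix $\bar P$ with $\bar P_{ij}=A_{ij}/\mu_i$ for $j\ne i$. The *local equilibria* are the probabilities $\pi_i=\nu_iG/\mu_i$. The probability that the first regeneration from $x$ has type $i$ is $a(x,i)=GS(x,i)$. All these quantities are determined by single tours between regenerations.

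**Theorem 2.4** *Suppose that (1) and (2) hold. There is a constant $K_1$, depending only on the local constants, such that for all $x$ and $n\ge0$,*

$$\Big\|P^n(x,\cdot)-\sum_{i,j}a(x,i)\bar P^n_{ij}\,\pi_j\Big\|_V\le K_1V(x)\Big(N\varepsilon+\frac1{n+1}\Big).\tag{6}$$

*If $P$ has a unique invariant probability $\pi$, and $\bar p$ is an invariant probability for $\bar P$, then for all $i$ and $n\ge0$,*

$$\Big|\,\|\nu_iP^n-\pi\|-\|\bar P^n(i,\cdot)-\bar p\|\,\Big|\le K_1\Big(N\varepsilon+\frac1{n+1}\Big).\tag{7}$$

The error does not grow with $n$ or with the convergence time, which may be arbitrarily large compared with $1/\varepsilon$.

The last result concerns finite chains. Its second part shows that when $\varepsilon\le1/2$ the entries of $\bar P$ need only be known to a small relative accuracy.

**Theorem 2.5** *Let $P$ be an $N\times N$ stochastic matrix with diagonal entries at least $\delta>0$.*

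(i) *For every $x$, $\ \sum_{n\ge1}\|P^n(x,\cdot)-P^{n-1}(x,\cdot)\|\le KN/\delta$.*

(ii) *If $P'$ is another such matrix and $|P'_{yw}-P_{yw}|\le\eta P_{yw}$ for all $w\ne y$, then*

$$\sup_{n,x}\|P^n(x,\cdot)-P'^n(x,\cdot)\|\le2KN^2\eta/\delta.$$

Applying (i) to fine skeletons shows that the law of any continuous-time chain on $N$ states traces a curve of length at most $KN$ in total variation, whatever its rates.

The constant $K$ is effective, but we have not evaluated it, and the value given by the proof is too large for numerical use. The bounds also retain the usual dependence on $\delta$, which can be severe in high dimensions. We do not claim that the powers of $N$ in Theorems 2.4 and 2.5(ii) are optimal.

## 3 Bounding one band of frequencies

In Sections 3–6 the hypotheses of (3) are in force, and $\lesssim$ denotes an inequality up to an absolute constant. For a matrix sequence on $\mathbb Z$ put

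$$\|y\|_1=\max_i\sum_{j,n}|y_{ij}(n)|,\qquad\nabla y(n)=y(n+1)-y(n).$$

With $\dot U(n)=U(n)-U(n-1)$ we have $\operatorname{Var}(U)=\|\dot U\|_1$. The row sums of $U(n)$ are at most one.

We use a standard Littlewood–Paley decomposition in time. Fix a smooth even function $\beta$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\theta\in\{1,\frac12,\frac14,\dots\}$ let $\ell_\theta$ be the even real sequence whose Fourier transform on $[-\pi,\pi]$ is $\beta(\xi/\theta)$. Put $\varphi_1=\mathbb 1_{\{0\}}-\ell_1$, and $\varphi_\theta=\ell_{2\theta}-\ell_\theta$ for $\theta<1$. The transform of $\varphi_\theta$ vanishes unless $\theta\le|\xi|\le4\theta$.

There is an absolute constant $c\ge1$ such that $\|\ell_\theta\|_1,\|\varphi_\theta\|_1\le c$ and $\|\nabla\ell_\theta\|_1\le c\theta$, and such that every $y=\varphi_\theta*y_0$ with $y_0$ bounded satisfies

$$\|\nabla y\|\le c\theta\|y\|,\qquad\|y\|\le c\theta^{-1}\|\nabla y\|,\tag{8}$$

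both in the supremum norm and in $\|\cdot\|_1$.

These are the inequalities of Bernstein and Bohr. To verify them, let $\chi$ have transform $\beta(\xi/4\theta)-\beta(2\xi/\theta)$, with the first term replaced by one when $\theta\ge1/2$. Then $y=\chi*y$, and $\chi=\nabla\omega$ for a summable $\omega$. The transforms of $\ell_\theta$, $\theta^{-1}\nabla\ell_\theta$, $\theta^{-1}\nabla\chi$ and $\theta\omega$ are bounded, are supported on sets of length $O(\theta)$, and have second derivatives $O(\theta^{-2})$. These four sequences are therefore $O(\min\{\theta,1/(\theta n^2)\})$, and their $\ell^1$ norms are bounded.

Define

$$B(\theta)=\theta\|\varphi_\theta*U\|_1,\qquad W=W(\theta)=\lceil1/(4c\theta)\rceil\le1/\theta.$$

A *loop* is a pair of indices $k<l$ with $Y_k=Y_l$. It *starts* at $k$, *ends* at $l$, and has *duration* $T_l-T_k$.

The next proposition says that loops damp oscillations. Its first step, following a near maximum along the path, goes back to the proof of the renewal theorem in [8].

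**Proposition 3.1** *Let $h,L$ be positive integers and let $s>576c^2/(\theta^2h)$. Suppose that from every initial type, with probability at least $1/3$, at least $s$ indices start a loop which has duration in $[h,W]$ and ends by index $L$. Then $B(\theta)\le48c^3\theta L$.*

PROOF Let $f_0(t,j)$ be finitely supported with $|f_0|\le1$. Put $f=\varphi_\theta*f_0$ and

$$g(t,i)=\sum_{n,j}U_{ij}(n)f(t+n,j).$$

Then $g(0,i)=\sum_{n,j}(\varphi_\theta*U)_{ij}(n)f_0(n,j)$ and $|f|\le c$. By duality it suffices to prove that $\|g\|_\infty\le48c^2L\|f\|_\infty$. We have

$$g(t,i)=f(t,i)+\mathsf E_i[g(t+T_1,Y_1)],\tag{9}$$

and (8) applies to $f$, $g$ and $\nabla g$.

Assume that $g\ne0$. Multiply $f$ and $g$ by a constant so that $\sup\nabla g=\|\nabla g\|_\infty=\theta$. Then

$$|g|\le c,\qquad|\nabla^2g|\le c\theta^2,\qquad|\nabla f|\le c\theta\|f\|_\infty.$$

It is enough to show that $\|f\|_\infty>1/(48cL)$, so suppose the contrary.

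Choose $(t,i)$ with $\nabla g(t,i)\ge47\theta/48$, and start the process from type $i$. Put

$$Z_k=1-\theta^{-1}\nabla g(t+T_k,Y_k)\ge0.$$

By (9), $Z_k+(L-k)/(48L)$ is a non-negative supermartingale for $0\le k\le L$, with initial value at most $1/24$. So $\max_{k\le L}Z_k<1/4$ with probability at least $5/6$. With probability at least $1/6$, both this event and the event in the hypothesis occur. Call their intersection $\mathcal E$.

On $\mathcal E$, the bound on $\nabla^2g$ gives $\nabla g(t+T_k+n,Y_k)\ge\theta/2$ for all $k\le L$ and $0\le n<W$. Write $X_k=g(t+T_k,Y_k)$. A loop $(k,l)$ with $l\le L$ and duration $d\in[h,W]$ therefore satisfies

$$X_l-X_k\ge\theta d/2\ge\theta h/4+\theta d/4.\tag{10}$$

Select such loops from left to right, each time taking the first available start which does not precede the end of the previous loop. Every start lies in one of the selected intervals $[k,l)$, and $T_l-T_k\ge l-k$. The selected durations thus sum to at least $s$.

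Let $N(y)$ be the number of upcrossings of $[y,y+\theta h/4]$ by $X_0,\dots,X_L$. By (10),

$$\int N(y)\,dy\ge\theta s/4\qquad\text{on }\mathcal E.$$

On the other hand $|X_k|\le c$, and by (9) the conditional drift of $X$ is at most $\|f\|_\infty$ per step in absolute value. Doob's upcrossing argument gives

$$\frac{\theta h}{4}\,\mathsf E[N(y)]\le2c+L\|f\|_\infty\le3c$$

for $|y|\le c$, and $N(y)=0$ otherwise. Hence $\theta s/24\le24c^2/(\theta h)$, which contradicts the choice of $s$. □

## 4 Bounding the supply of loops

Proposition 3.1 is strongest when there are many long loops. We now show that a shortage of loops on a given time scale can be charged to a quantity whose total over all scales is at most $N$.

Put $u_j(h)=\sum_{n<h}U_{jj}(n)$. By the strong Markov property, any $h$ consecutive times contain at most $u_j(h)$ renewals of type $j$ in expectation. So $u_j(8h)\le8u_j(h)$, and the numbers

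$$n_p=\sum_j\Big[\frac{u_j(8^p)}{8^p}-\frac{u_j(8^{p+1})}{8^{p+1}}\Big]$$

have non-negative summands and satisfy

$$\sum_{p\ge0}n_p\le N.\tag{11}$$

Call $p\ge0$ *admissible* for $\theta$ if $8^{p+1}\max\{1,\mu n_p\}\le W(\theta)$.

**Proposition 4.1** (i) *For every $\theta$, $B(\theta)\lesssim1/(\delta\theta)$.*

(ii) *If $p$ is admissible for $\theta$, then $B(\theta)\lesssim1/(8^p\theta)$.*

PROOF **(i)** Take $h=1$ and $L=\lceil1200c^2/(\delta\theta^2)\rceil$. The number of $k<L$ with $(Y_{k+1},T_{k+1})=(Y_k,T_k+1)$ stochastically dominates a binomial $(L,\delta)$ variable. By Chebyshev's inequality it is at least $\delta L/2$ with probability at least $1/2$. Now apply Proposition 3.1.

**(ii)** Take $h=8^p$ and $M=\lceil2400c^2/(\theta^2h)\rceil$. Since $h\le W\le1/\theta$, we have $M\ge4W$.

Divide time into consecutive blocks $I_0,I_1,\dots$ of length $W$, and let $R_r$ be the number of renewals in $I_r$. Call a renewal *terminal* if its block contains no renewal of the same type at least $h$ time units later. A renewal which is not terminal starts a loop with duration in $[h,W]$.

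Call a block *active* if it contains $T_k$ for some $k<M$. This is decided at the first renewal in or after the block. Fix an active block $I_r$, with last time $e$, and condition on the history up to its first renewal. For a type $j$, introduce the following probabilities:

- $x(t)$ is the conditional probability of a type $j$ renewal at time $t\in I_r$;
- $w_j$ is the conditional probability that $I_r$ contains a type $j$ renewal;
- $\bar u(n)$ is the $\mathsf P_j$-probability of no type $j$ renewal in $[1,n]$, with $\bar u(n)=0$ for $n<0$.

A type $j$ renewal is terminal exactly when the last type $j$ renewal in the block occurs $d$ units after it, for some $0\le d<h$. The conditional mean number of terminal renewals of type $j$ is therefore

$$\sum_{d<h}U_{jj}(d)\sum_{t\in I_r}x(t)\,\bar u(e-d-t)\le u_j(h)\,w_j.$$

Here we used the last exit decomposition: the inner sum is the probability of a type $j$ renewal in $I_r$ by time $e-d$.

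Since $8h\le W$, the strong Markov property shows that $\sum_jw_ju_j(8h)$ is at most the conditional mean of $R_r+R_{r+1}$. Also

$$u_j(h)=h\Big[\frac{u_j(h)}h-\frac{u_j(8h)}{8h}\Big]+\frac{u_j(8h)}8.$$

So the conditional mean number of terminal renewals in $I_r$ is at most $hn_p$ plus one eighth of the conditional mean of $R_r+R_{r+1}$.

The mean number of active blocks is at most $1+M\mu/W$. The sum of $R_r+R_{r+1}$ over active blocks is at most $2M+3W$. Admissibility gives $hn_p\le W/(8\mu)$. Hence the mean number of terminal renewals with index less than $M$ is at most

$$\frac W{8\mu}\Big(1+\frac{M\mu}W\Big)+\frac{2M+3W}8\le\frac{3M}8+\frac W2\le\frac M2.$$

By Markov's inequality, with probability at least $1/3$ at least $M/4$ of the indices $k<M$ are not terminal. Their loops end by index $M+W\le2M$. Proposition 3.1 applies with $s=M/4$ and $L=2M$. □

## 5 Bounding the Abel means

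Proposition 4.1 never bounds $B(\theta)$ by less than a constant, so it cannot yet be summed over $\theta$. In this section we show that, at most scales, the band of $\dot U$ is close to $\varphi_\theta$ times a fixed matrix.

Let $\hat P$ be the transition matrix of the age chain. Its state is $(j,m)$ when the last renewal had type $j$ and occurred $m$ steps ago. For $q>0$ put $r=1/(1+q)$ and

$$R_q=(1-r)\sum_nr^n\hat P^n,\qquad U_q=(1-r)\sum_nr^nU(n).$$

The matrix $R_q$ is stochastic, and $U_q$ is its restriction to the states $(i,0)$. Define

$$\kappa(q)=\max_i\big\|[R_q(I-R_q)]((i,0),\cdot)\big\|\le2.$$

We write $|\cdot|$ for the maximum absolute row sum of a matrix.

**Proposition 5.1** (i) *We have $|\partial_qU_q|\le\kappa(q)/q$, and*

$$\int_0^\infty\kappa(q)\,\frac{dq}q\le2N(1+\log\mu).\tag{12}$$

(ii) *If $\theta\le q\le2\theta$, then*

$$\|\varphi_\theta*\dot U-\varphi_\theta U_q\|_1\lesssim\kappa(q)\,(1+B(\theta)).\tag{13}$$

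PROOF **(i)** Put $J=I-\hat P$. Then $R_q=q(q+J)^{-1}$, so $q\,\partial_qR_q=R_q(I-R_q)$. This gives the first claim.

Let $\sigma_j$ be the time of the first type $j$ renewal, counting time zero. Let $\sigma_j^+$ be the first positive such time. Then

$$R_q((i,0),(j,m))=\rho_j(q)\,\mathsf E_i[r^{\sigma_j}]\,r^m\,\mathsf P_j(T_1>m),$$

where

$$\rho_j(q)=U_q(j,j)=\Big[\sum_nr^n\mathsf P_j(\sigma_j^+>n)\Big]^{-1}.$$

The function $\rho_j$ is non-decreasing in $q$, with values in $(0,1]$. The factor $\mathsf E_i[r^{\sigma_j}]r^m$ is non-increasing in $q$. So the derivative of this entry is at most $\rho_j'(q)\,r^m\mathsf P_j(T_1>m)$.

The rows of $\partial_qR_q$ sum to zero, so their norms are twice their positive parts. Hence

$$\frac{\kappa(q)}q\le2\sum_j\rho_j'(q)\,t_j(q),\qquad t_j(q)=\sum_mr^m\mathsf P_j(T_1>m).$$

Clearly $t_j\le\mu$. Also $\rho_jt_j\le1$, since this product is part of a row sum of $R_q$. Now (12) follows from $\int_0^1\min\{\mu,1/\rho\}\,d\rho=1+\log\mu$.

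**(ii)** Put $w=z^{-1}-1$, so that multiplying a generating function by $w$ applies $\nabla$. As formal Laurent series,

$$z\sum_nz^n\hat P^n=(w+J)^{-1},\qquad(1-z)\sum_nz^n\hat P^n=w(w+J)^{-1}.$$

Clearing denominators verifies the identity

$$w(w+J)^{-1}-R_q=R_q(I-R_q)\Big[\frac{w-q}q\,I-\frac{(w-q)^2}q\,(w+J)^{-1}\Big].$$

Restrict its rows and columns to the states of age zero, and convolve with $\varphi_\theta$. The left side becomes $\varphi_\theta*\dot U-\varphi_\theta U_q$.

By (8), each factor $w-q$ multiplies the norm by at most $(c+2)\theta$. From any initial state of the age chain, the sequence of probabilities of the states $(j,0)$ is a mixture of delayed rows of $U$. Its convolution with $\varphi_\theta$ therefore has norm at most $B(\theta)/\theta$. Each row of the bracket thus has norm $\lesssim1+B(\theta)$, and the factor in front contributes $\kappa(q)$. □

## 6 Bounding the Markov renewal variation

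**Proof of (3):** Call $\theta$ *high* if $W(\theta)<8\mu N$, and *low* otherwise. Note that $\theta=1$ is high.

A high $\theta$ satisfies $1/\theta<32c\mu N$. By (8) and Proposition 4.1(i),

$$\sum_{\theta\text{ high}}\|\varphi_\theta*\dot U\|_1\le c\sum_{\theta\text{ high}}B(\theta)\lesssim\frac{N\mu}\delta.\tag{14}$$

If $\theta$ is low, then $p=0$ is admissible by (11). Let $p(\theta)$ be the largest admissible value. Since $p(\theta)+1$ is not admissible,

$$\frac1{8^{p(\theta)}\theta}\le\frac{4cW}{8^{p(\theta)}}<256c\,\max\{1,\mu n_{p(\theta)+1}\}.\tag{15}$$

Call a low $\theta$ *resonant* if $\mu n_{p(\theta)+1}>1$. For the other low $\theta$, Proposition 4.1(ii) gives $B(\theta)\lesssim1$.

For the resonant $\theta$ with a given value $p(\theta)=p$, the left sides of (15) are distinct powers of two, all less than $256c\mu n_{p+1}$. Their sum is at most twice this bound. By Proposition 4.1(ii) and (11),

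$$\sum_{\theta\text{ resonant}}B(\theta)\lesssim N\mu.\tag{16}$$

For each low $\theta$, choose $q(\theta)\in[\theta,2\theta]$ to minimize $\kappa$ on that interval. By (12), $\sum_\theta\kappa(q(\theta))\lesssim N(1+\log\mu)\le N\mu$. Combining this with (13), (16) and $\kappa\le2$, we get

$$\sum_{\theta\text{ low}}\|\varphi_\theta*\dot U-\varphi_\theta U_{q(\theta)}\|_1\lesssim N\mu.\tag{17}$$

The subtracted terms telescope. Recall that $\varphi_\theta=\ell_{2\theta}-\ell_\theta$ and $|U_q|\le1$, and that $q(\theta)$ is monotone in $\theta$. Summation by parts and Proposition 5.1(i) give, for any $\theta_0$,

$$\Big\|\sum_{\theta\text{ low},\ \theta\ge\theta_0}\varphi_\theta U_{q(\theta)}\Big\|_1\le c\Big(2+\int_0^\infty\kappa(q)\frac{dq}q\Big)\lesssim N\mu.\tag{18}$$

Adding (14), (17) and (18), we find that $\|\dot U-\ell_{\theta_0}*\dot U\|_1\lesssim N\mu/\delta$ uniformly in $\theta_0$. The entries of $\ell_{\theta_0}*\dot U$ are at most $\|\nabla\ell_{\theta_0}\|_1\le c\theta_0$ in absolute value. Letting $\theta_0\to0$ and using Fatou's lemma proves (3). □

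The lower bound in Theorem 2.1 is proved in Section 9.

## 7 Bounding strongly aperiodic chains

We now assume (1) and (2). As in Section 6 of [15], we add a constant to the drift function. For $V'=V+b/\delta$ we have, both on and off $C$,

$$QV'\le\lambda V+b/\delta=V'-(1-\lambda)V\le(1-1/\gamma)V'.$$

Together with iteration of (2), this gives

$$GV\le\gamma V,\qquad Q^nV\le\gamma(1-1/\gamma)^nV,\qquad P^nV\le\lambda^nV+\frac b{1-\lambda}\le\gamma V.\tag{19}$$

Since $S1=1-Q1$, it follows that $GS1=1$. So $F(n)=\nu Q^{n-1}S$ is the kernel of a Markov renewal process, with

$$F_{ii}(1)=\delta,\qquad\mathsf P_i(T_1>n)=\nu_iQ^n1,\qquad\mu_i\le\gamma\mathrm v.$$

Write $G(z)=\sum_nz^nQ^n$, and denote other generating functions in the same way. Expanding the powers of $P=Q+S\nu$ gives the first entrance and last exit decomposition

$$\sum_nz^nP^n=G(z)+zG(z)S\,U(z)\,\nu G(z).\tag{20}$$

**Proof of Theorem 2.2:** Multiply (20) by $1-z$ and sum the $V$-norms of the coefficients. The first term contributes at most $2\gamma V(x)$.

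In the second term, the coefficients of $zG(z)S$ have total mass one from each $x$. The middle factor contributes $\operatorname{Var}(U)\le KN\gamma\mathrm v/\delta$, and the last contributes $\max_j\nu_jGV\le\gamma\mathrm v$. This proves the first inequality in (4).

For $k\le n$ we have $P^n-P^{n+1}=(P^k-P^{k+1})P^{n-k}$, and $|||P^{n-k}|||_V\le\gamma$. Averaging over $k=0,\dots,n$ proves the second. □

**Proof of Theorem 2.3:** **(i)** By (4), $P^n(x,\cdot)$ converges in $V$-norm. The limit is invariant, so it is $\pi$. By (19), $\pi(V)\le\gamma$ and $|||P^n-\Pi|||_V\le2\gamma$.

If $\hat f$ solves Poisson's equation, then $P^nf-\pi(f)=(P^n-P^{n+1})\hat f$. So (4) gives

$$|||P^n-\Pi|||_V\le\frac{\gamma\Lambda\Gamma}{n+1},\tag{21}$$

and hence $t_V\le2\gamma\Lambda\Gamma$.

Submultiplicativity gives $|||P^n-\Pi|||_V\le2\gamma\,2^{-\lfloor n/t_V\rfloor}$, which implies the geometric bound in (5). It also shows that $\hat f=\sum_n(P^nf-\pi(f))$ is a solution with $|\hat f|\le4\gamma t_VV$. Thus $\Gamma\le4\gamma t_V$.

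**(ii)** Let $V_1$ be zero on $C_1$ and equal to $\mathsf E_x[\tau]$ elsewhere. Then $V_1\le H$ on $C$, and $PV_1\le V_1-1+H\mathbb 1_{C_1}$. For $Q_1=P-\delta\mathbb 1_{C_1}\otimes\nu_1$ it follows that

$$Q_1(V_1+H/\delta)\le V_1+H/\delta-1.$$

Let $\sigma$ be the first $k\ge1$ with $Y_k=1$. Then

$$\mathsf E_i[\sigma]=\delta\sum_n\nu_iQ_1^n(C)\le\delta(H+H/\delta)\le2H.$$

In particular $A$ has a unique invariant probability $\alpha$.

The measure $\alpha\nu G$ is invariant for $P$, because $\alpha\nu GP=\alpha\nu(G-I)+\alpha A\nu=\alpha\nu G$. Let $\pi$ be its normalization. Then $\pi(V)<\infty$, and so $\pi(V)\le\gamma$ by (2).

Given $|f|\le V$, put $\bar f=f-\pi(f)$ and $y=\nu G\bar f$. Then $|\bar f|\le2\gamma V$, $|y|\le2\gamma^2\mathrm v$ and $\alpha(y)=0$. The function

$$g(i)=\mathsf E_i\Big[\sum_{k<\sigma}y(Y_k)\Big]$$

vanishes at $1$. It therefore satisfies $g=y+Ag$, and $|g|\le4\gamma^2\mathrm vH$.

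Put $\hat f=G\bar f+GSg$. Then

$$(I-P)\hat f=\bar f+Sg-S(y+Ag)=\bar f,\qquad|\hat f|\le6\gamma^2\mathrm vHV.$$

As in (21), $P^n(x,\cdot)\to\pi$ for every $x$, so $\pi$ is the only invariant probability. □

## 8 Bounding the error of the reduced chain

In the next proof, $O(\cdot)$ denotes a bound whose constant depends only on the local constants. Put $e_n=\varepsilon+1/(n+1)$. We use two elementary facts. First,

$$\sum_{k\le n}(1-1/\gamma)^ke_{n-k}=O(e_n),\tag{22}$$

because $(k+1)(n-k+1)\ge n+1$. Second, for matrix sequences,

$$|(y*y')(n)|\le\|y\|_1\sup_k|y'(k)|.\tag{23}$$

**Proof of Theorem 2.4:** We first bound the individual terms of $\dot U$.

Let $F_0$ be the diagonal kernel with entries $\mathsf P_i(T_1=n)$, and let $U_0$ be its renewal sequence. Let $D_0(n)$ be diagonal with entries $\mathsf P_i(T_1>n)$. Then $\dot U_0(z)=D_0(z)^{-1}$, and Theorem 2.1 with one type gives $\|\dot U_0\|_1=O(1)$. Differentiating $D_0(z)^{-1}$ gives

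$$n|\dot U_0(n)|\le\|\dot U_0\|_1^2\,\max_i\sum_kk\,\mathsf P_i(T_1>k)=O(1).$$

We also have $\dot U=\dot U_0+\dot U_0*(F-F_0)*U$ and $\|F-F_0\|_1\le2\varepsilon$. So (23) gives

$$|\dot U(n)|=O(e_n).\tag{24}$$

Next we compare $U$ with the reduced chain. Let $\bar D=\operatorname{diag}(\mu_i)$, $D(n)=\sum_{k>n}F(k)$ and $\bar U(n)=\bar P^n\bar D^{-1}$. Since $\bar P=I+\bar D^{-1}(A-I)$,

$$U(z)^{-1}=I-A+(1-z)D(z),\qquad\bar U(z)^{-1}=I-A+(1-z)(\bar D-I+A).$$

Write $\bar D-D_0(z)=(1-z)E(z)$, where $E(n)=\sum_{k>n}D_0(k)$. By (19), $|E(n)|=O((1-1/\gamma)^n)$. Put $E'(z)=D_0(z)-D(z)-(I-A)$, so that $\|E'\|_1\le4\varepsilon$. The resolvent identity now reads

$$U(z)-\bar U(z)=\dot U(z)E(z)\,(1-z)\bar U(z)+\dot U(z)E'(z)\bar U(z).\tag{25}$$

The constant coefficient of $(1-z)\bar U(z)$ is $\bar D^{-1}$. The others have norm at most $|\bar P-I|\le2\varepsilon$. Theorem 2.1 gives $\|\dot U\|_1=O(N)$, and this is the step which makes the estimate uniform in time. By (22)–(25),

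$$|U(n)-\bar U(n)|=O(N\varepsilon+e_n).\tag{26}$$

The generating function of $\nu P^n$ is

$$U(z)\nu G(z)=U(z)\nu G-\dot U(z)\sum_nz^n\nu Q^{n+1}G.$$

Also $\bar U(n)\nu G$ has rows $\sum_j\bar P^n_{ij}\pi_j$. So (19), (22), (24) and (26) give

$$\Big\|\nu_iP^n-\sum_j\bar P^n_{ij}\pi_j\Big\|_V=O(N\varepsilon+e_n).\tag{27}$$

For a general starting point, use

$$P^n=Q^n+\sum_{k=1}^nQ^{k-1}S\,\nu P^{n-k}.$$

The $k$th weight has mass $O((1-1/\gamma)^kV(x))$, and the weights summed over all $k\ge1$ give $a(x,\cdot)$. Insert (27), and replace $\bar P^{n-k}$ by $\bar P^n$ at a cost of at most $2\varepsilon k$. The term $Q^n$ and the weights with $k>n$ contribute $O(V(x)/(n+1))$. Now (22) proves (6).

For (7), note that $\bar p\bar D^{-1}$ is invariant for $A$. As in Section 7, this gives $\pi=\sum_j\bar p_j\pi_j$. Moreover

$$\int\pi_i(dx)\,a(x,j)=\mu_i^{-1}\,\mathsf E_i[T_1;\,Y_1=j],$$

and this stochastic matrix is within $2\varepsilon$ of $I$. Hence for any real vector $y$,

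$$(1-2\varepsilon)\|y\|\le\Big\|\sum_jy_j\pi_j\Big\|\le\|y\|.$$

Taking $y=\bar P^n(i,\cdot)-\bar p$ and using (27) proves (7). □

**Proof of Theorem 2.5:** Part (i) is Theorem 2.1 with $T_k=k$.

For (ii), change the rows one at a time. It suffices to prove the bound $\eta(1+KN/\delta)$ when $P$ and $P'$ differ only in row $y$.

Let $R(z)$ and $R'(z)$ be the generating functions of their powers. For $w\ne y$, let $\Theta_w(n)$ be the law at time $n$ of the chain started at $w$ and killed on reaching $y$, and let $s_w(n)$ be its mass. These are the same for both matrices. The first entrance decomposition gives

$$R'(z)(w,\cdot)-R'(z)(y,\cdot)=\Theta_w(z)-s_w(z)\,(1-z)R'(z)(y,\cdot).$$

Row $x$ of $R'-R=zR(P'-P)R'$ is therefore

$$zR(z)(x,y)\sum_{w\ne y}(P'_{yw}-P_{yw})\big[\Theta_w(z)-s_w(z)\,(1-z)R'(z)(y,\cdot)\big].$$

The $n$th coefficient of $zR(z)(x,y)\sum_{w\ne y}P_{yw}s_w(z)$ is the probability of having visited $y$ and being elsewhere at time $n$. It is thus at most one. By (3), the norms of the coefficients of $(1-z)R'(z)(y,\cdot)$ sum to at most $KN/\delta$. This gives the required bound. □

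## 9 Bounding a cyclic chain

We now prove the lower bound in Theorem 2.1. Take the types modulo $N$, and let

$$F_{ii}(1)=\delta\le1/2,\qquad F_{i,i+1}(\mu)=1-\delta,$$

where $N\mu\ge2$. The hypotheses of (3) hold. The vector $(e^{-2\pi\mathrm ij/N})_j$ is an eigenvector of $F(e^{\mathrm i\xi})$, with eigenvalue

$$\delta e^{\mathrm i\xi}+(1-\delta)e^{\mathrm i(\mu\xi-2\pi/N)}.$$

Put $\psi(\xi)=\arcsin\big(\delta\sin\xi/(1-\delta)\big)$. By continuity there is a $\xi\in(0,2\pi/(N\mu)]$ with $\mu\xi+\psi(\xi)=2\pi/N$. For this $\xi$ the eigenvalue is real, and its distance from one is

$$\delta(1-\cos\xi)+(1-\delta)(1-\cos\psi)\le\frac{\delta\xi^2}2+\frac{\delta^2\xi^2}{1-\delta}\le\frac{3\delta\xi^2}2.$$

The identity $\dot U(z)(I-F(z))=(1-z)I$ holds on the closed unit disk, and $|1-e^{\mathrm i\xi}|\ge2\xi/\pi$. Hence

$$\operatorname{Var}(U)\ge\frac{2\xi/\pi}{3\delta\xi^2/2}\ge\frac{2N\mu}{3\pi^2\delta}\ge\frac{N\mu}{15\delta}.$$

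This completes the proof of Theorem 2.1.

The case $\mu=1$ shows that the order of Theorem 2.5(i), and the order in $N$ of the sum in (4), cannot be improved.

Take also $\delta=1/2$ and $N\ge3$. Then (1) and (2) hold with singletons $C_i$, $V=1$, $\lambda=0$ and $b=1$. Theorem 2.3(ii) applies with $H=2N$, so $\Gamma=O(N)$. But $P$ has an eigenvalue of modulus $\cos(\pi/N)$, so $t_V$ is at least a constant times $N^2$. The factor $N$ in (5) is therefore necessary.

## 10 Bounding a threshold autoregression

Finally we check the hypotheses for a family of chains on $\mathbb R^d$ which need not be reversible. Fix points $x_1,\dots,x_N$ at mutual distances at least $s$, and matrices $B_i$ of norm at most $1/2$. When $x_i$ is the nearest of these points to $\Phi_n$, with ties broken by the smaller index, let

$$\Phi_{n+1}=x_i+B_i(\Phi_n-x_i)+\xi_{n+1},$$

where the $\xi_n$ are independent standard normal vectors.

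Put $V(x)=1+\min_i|x-x_i|$. Then $PV\le V/2+1/2+\sqrt d$. Let $C_i$ be the ball of radius $r=1+4\sqrt d$ about $x_i$, and suppose that $s>2r$. Then (2) holds with

$$\lambda=3/4,\qquad b=1/2+\sqrt d,\qquad\mathrm v=1+r.$$

Condition (1) holds with $\nu_i$ uniform on $C_i$ and

$$\delta=\operatorname{vol}(C_1)\,(2\pi)^{-d/2}e^{-9r^2/8}.$$

The local constants thus depend only on $d$. By Theorem 2.2, the law of the chain travels a total distance $O_d(NV(x))$, for every such placement of the points and choice of the matrices.

A tour from $\nu_i$ stays within distance $s/2$ of $x_i$ until some $|\xi_k|\ge s/4$. So for every $n$,

$$\mathsf P_i(Y_1\ne i)\le\mathsf P_i(T_1>n)+n\,\mathsf P(|\xi_1|\ge s/4).$$

Take $n=\lceil s^2\rceil$, and use (19) and the Cauchy–Schwarz inequality. This gives $\varepsilon\le c_1e^{-c_2s^2}$, with $c_1,c_2>0$ depending only on $d$.

By Theorem 2.4, the reduced chain describes the law at every time $n$ with error $O_d\big(V(x)(Ne^{-c_2s^2}+1/(n+1))\big)$. Only the smallest separation enters this bound. The other distances may be arbitrarily large, and no relation among them is required.
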